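\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Decoy}{\textsc{Decoy}}
\newcommand{\enc}{\mathcal E}
\newcommand{\dec}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Yrec}{Y^{\mathrm{rec}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quantile Reflection: A Simpler Proof of the\\ \Decoy{} Reconstruction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider that trains a model on encoded targets may also try to recover the original values.
The \Decoy{} encoding of Segalini et al.\ counters this by making the targets Gaussian, rotating them secretly, and discarding their radii.
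Its main theorem states that, under ideal encoding, every attack has mean squared error at least the target variance on some target set that is indistinguishable from the true one.
The original proof splits a Gaussian vector into radius and direction and randomizes the two separately.
We give a simpler proof:
\textit{(i)} one coordinatewise operation replaces both randomizations;
\textit{(ii)} the full theorem follows without polar decomposition, rotational invariance, or Haar measure on the orthogonal group;
\textit{(iii)} the same argument gives the same optimal bound before radius removal.
\end{abstract}

\section{Introduction}

Suppose a company hires a provider to train a demand forecaster but does not want to disclose its past demand.
It can pass these targets through a private encoder, have the provider learn to predict the encodings, and decode the predictions itself.
The company then needs to know how well the provider can reconstruct the targets.

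Segalini et al.~\cite{decoy} answer this question for \Decoy{} in a worst-case sense.
They assume an invertible encoder with standard Gaussian output, and consider all target sets that some such encoder maps to the provider's observations.
Their main theorem, the reconstruction bound after radius removal~\cite[Section~5.2]{decoy}, says that no attack beats the mean guess on all of these sets.

Their proof constructs a family of alternative encodings with two properties.
Each fixed member of the family must preserve the Gaussian distribution, and a random member must turn each fixed encoding into a Gaussian vector.
They obtain the family by rotating the direction and cyclically shifting the quantile of the radius, and check the two properties separately through the polar decomposition.

We use a \emph{commutative} operation $s\star z$ between a key $s$ and an encoding $z$.
The two properties then become one statement with its arguments exchanged, and this statement only requires that reflecting a circle preserves length.
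Our \textbf{contributions} are as follows:
\begin{itemize}
\item \textbf{A simpler proof.}
We prove the theorem under its original assumption and definition, for every dimension and number of records, with arbitrary dependence between records.
We use no result of~\cite{decoy}.
\item \textbf{One bound for both releases.}
The proof never uses radius removal.
It therefore also raises the bound before radius removal~\cite[Section~5.1]{decoy} from an expected conditional variance to the full variance, which is optimal.
\end{itemize}

\section{Related Work}

We group earlier work into reconstruction bounds and the two sources of our construction.
Table~\ref{tab:comparison} compares our proof with that of~\cite{decoy}, the only earlier proof of the theorem that we know.

\begin{table}[ht]
\centering
\caption{Ingredients and conclusions of the two analyses. Here $R$ is the radius of the encoding of the target $Y$.}
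\label{tab:comparison}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \textbf{Segalini et al.} & \textbf{This paper}\\
\midrule
Independence of Gaussian radius and direction & used & not used\\
Rotational invariance & used & not used\\
Haar measure on $O(k)$ and its action on the sphere & used & not used\\
Quantile arithmetic modulo one & used & used\\
Averaging over alternative target sets & used & used\\
\midrule
Bound after radius removal & $\Var(Y)$ & $\Var(Y)$\\
Bound before radius removal & $\E[\Var(Y\mid R)]$ & $\Var(Y)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Reconstruction bounds.}
We take two ideas from Segalini et al.~\cite{decoy}.
The first is to move a quantile modulo one, which they do for the radius.
The second is to bound the worst target set by an average over target sets, an instance of the classical comparison of minimax and Bayes risk.
Earlier, Wu et al.~\cite{wu} combined a Gaussianizing flow with a secret rotation and bounded the probability of recovering the rotation.
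Maeng et al.~\cite{maeng} and Hwang et al.~\cite{hwang} use Fisher information to bound reconstruction error when the adversary knows the encoder.

\smallskip
\noindent\textbf{Modular masking.}
Hiding a value by combining it with a uniform group element is the principle of the one-time pad~\cite{shannon}, which has also been used on the real torus~\cite{torus}.
Cranley and Patterson~\cite{cp} apply one random shift modulo one to a whole point set, which makes each point uniform.
We use the familiar variant $(u,v)\mapsto-u-v$, because it is commutative and undoes itself.

\smallskip
\noindent\textbf{Non-identifiability.}
Composing a latent-variable model with a measure-preserving bijection leaves its data distribution unchanged.
This is well known in nonlinear independent component analysis~\cite{hp}.
Locatello et al.~\cite{locatello} build such maps from distribution functions, and Xi and Bloem-Reddy~\cite{xi} characterize the resulting ambiguity.

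\emph{These ingredients are all known. Our contribution is to observe that masking the coordinate quantiles proves the \Decoy{} theorem on its own, so that the geometric part of the argument can be dropped.}

\section{Setting and Threat Model}
\label{sec:setting}

We use the model of~\cite[Sections~3.1 and~5]{decoy}.
Let $P$ be the target distribution on $[a,b]^T$, let $Y\sim P$, and write $\Var(Y)=\E\|Y-\E Y\|_2^2$, which is finite.
The owner holds records $(X_i,Y_i)$ for $i=1,\dots,n$, where $X_i$ is a shared input and $Y_i\sim P$ is a confidential target.
Their joint distribution is otherwise arbitrary.

The owner has a measurable encoder $\enc:[a,b]^T\to\R^k$, which includes the secret rotation, and a measurable decoder $\dec:\R^k\to\R^T$.
The provider receives $\mathcal O=\{(X_i,Z_i)\}_{i=1}^n$, where
\[
Z_i=\pi(\enc(Y_i)),\qquad
\pi(w)=
\begin{cases}
w/\|w\|_2 & \text{after radius removal},\\
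w & \text{before radius removal}.
\end{cases}
\]
The value $\pi(0)$ will be irrelevant.
An attack is a measurable, possibly randomized map from $\mathcal O$ to reconstructions $\Yrec_1,\dots,\Yrec_n\in\R^T$, and it may depend on $P$.
Its error against a target set $\widetilde Y=\{\widetilde Y_i\}_{i=1}^n$ is
\[
\MSE(\Yrec,\widetilde Y)=\frac1n\sum_{i=1}^n\E\|\Yrec_i-\widetilde Y_i\|_2^2,
\]
with the expectation taken over the data and the attack's randomness.

\section{Quantile Reflection}

Our operation converts each coordinate to its Gaussian quantile, reflects that quantile on a circle of length one, and converts it back.
Let $\gamma=\mathcal N(0,I_k)$ and let $\Phi$ be the standard normal distribution function.
For $s,z\in\R^k$, define coordinatewise
\[
s\star z=\Phi^{-1}\bigl((-\Phi(s)-\Phi(z))\bmod 1\bigr),
\]
with the convention $\Phi^{-1}(0)=0$.
This map is jointly measurable, and $s\star z=z\star s$.

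\begin{lemma}[Reflection]
\label{lem:reflection}
For every fixed $s\in\R^k$ and $G\sim\gamma$, we have $s\star G\sim\gamma$, and $s\star(s\star G)=G$ almost surely.
\end{lemma}

\begin{proof}
The vector $\Phi(G)$ is uniform on $(0,1)^k$.
For each constant $c$, the reflection $u\mapsto(c-u)\bmod1$ preserves the uniform distribution on $[0,1)$ and is its own inverse.
Hence $V=(-\Phi(s)-\Phi(G))\bmod1$ is also uniform on the cube, and $s\star G=\Phi^{-1}(V)\sim\gamma$.
Almost surely no coordinate of $V$ is zero.
In that case $\Phi(s\star G)=V$, so reflecting again gives $\Phi(G)$, and applying $\Phi^{-1}$ gives $G$.
\end{proof}

\section{Privacy Analysis}

We apply Lemma~\ref{lem:reflection} once in each argument.
With the key fixed, it produces a target set that explains the provider's observations (Section~\ref{sec:sets}).
With the data fixed and the key random, it shows that each alternative target still has distribution $P$, which gives the bound (Section~\ref{sec:bound}).

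\subsection{Indistinguishable Target Sets}
\label{sec:sets}

The following assumption and definition are those of~\cite[Section~5]{decoy}.

\begin{assumption}[Ideal encoding]
\label{ass:ideal}
For $Y\sim P$ and $G\sim\gamma$:
\begin{enumerate}
\item[(a)] $\dec(\enc(Y))=Y$ almost surely;
\item[(b)] $\enc(\dec(G))=G$ almost surely;
\item[(c)] $\enc(Y)\sim\gamma$.
\end{enumerate}
\end{assumption}

By (c), $\dec(G)$ has the same distribution as $\dec(\enc(Y))$, so (a) gives
\begin{equation}
\label{eq:decode}
\dec(G)\sim P\qquad\text{whenever }G\sim\gamma.
\end{equation}
In particular, $\dec(G)$ almost surely lies in $[a,b]^T$, where $\enc$ is defined.

\begin{definition}[Indistinguishable target sets]
\label{def:indist}
We call $\{\widetilde Y_i\}_{i=1}^n$ \emph{indistinguishable} from the true targets if:
\begin{enumerate}
\item[(i)] $\widetilde Y_i\sim P$ for every $i$;
\item[(ii)] there is a pair $(\widetilde\enc,\widetilde\dec)$ satisfying Assumption~\ref{ass:ideal} such that $\pi(\widetilde\enc(\widetilde Y_i))=Z_i$ almost surely for every $i$.
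\end{enumerate}
\end{definition}

\begin{proposition}[Indistinguishability under reflection]
\label{prop:indist}
Under Assumption~\ref{ass:ideal}, for every fixed $s\in\R^k$, the targets
\[
Y_i^s=\dec(s\star\enc(Y_i)),\qquad i=1,\dots,n,
\]
form an indistinguishable target set $Y^s$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:reflection} gives $s\star\enc(Y_i)\sim\gamma$, so (i) follows from~\eqref{eq:decode}.
For (ii), put $\enc_s(y)=s\star\enc(y)$ and $\dec_s(z)=\dec(s\star z)$.
By the lemma, $\enc_s(Y)\sim\gamma$ and, almost surely,
\begin{align*}
\dec_s(\enc_s(Y))&=\dec\bigl(s\star(s\star\enc(Y))\bigr)=\dec(\enc(Y))=Y,\\
\enc_s(\dec_s(G))&=s\star\enc(\dec(s\star G))=s\star(s\star G)=G,
\end{align*}
where the second line applies (b) to $s\star G\sim\gamma$.
Thus $(\enc_s,\dec_s)$ satisfies Assumption~\ref{ass:ideal}.
With $G=\enc(Y_i)$, the second line reads $\enc_s(Y_i^s)=\enc(Y_i)$.
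Applying $\pi$ gives (ii).
\end{proof}

\subsection{Reconstruction Error}
\label{sec:bound}

After radius removal, the next statement is the main theorem of~\cite{decoy}.
We do not need that theorem's hypothesis of finite MSE.

\begin{theorem}[Reconstruction bound]
\label{thm:main}
Let Assumption~\ref{ass:ideal} hold.
Both before and after radius removal, for each attack there is an indistinguishable target set $\widetilde Y$ with
\[
\MSE(\Yrec,\widetilde Y)\ge\Var(Y).
\]
\end{theorem}

\begin{proof}
Fix $w\in\R^k$ and $y\in\R^T$, and let $S\sim\gamma$.
Since $S\star w=w\star S$, Lemma~\ref{lem:reflection} and~\eqref{eq:decode} give $\dec(S\star w)\sim P$.
Therefore
\[
\int\|y-\dec(s\star w)\|_2^2\,\gamma(ds)=\Var(Y)+\|y-\E Y\|_2^2\ge\Var(Y).
\]
Substitute $w=\enc(Y_i)$ and $y=\Yrec_i$, take expectations, and average over $i$.
The integrand is nonnegative, so we may exchange the order of integration:
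\[
\int\MSE(\Yrec,Y^s)\,\gamma(ds)\ge\Var(Y).
\]
Hence some fixed $s$ satisfies $\MSE(\Yrec,Y^s)\ge\Var(Y)$, and $Y^s$ is indistinguishable by Proposition~\ref{prop:indist}.
\end{proof}

The bound is optimal: by condition (i), the guess $\Yrec_i=\E Y$ has error exactly $\Var(Y)$ on every indistinguishable target set.
As in~\cite{decoy}, the set we find is obtained by applying one deterministic map to every true target.
It needs no auxiliary randomness, and independent targets remain independent.

\subsection{Scope of the Bound}

The proof is complete, and the following remarks only interpret it.
Let $R=\|\enc(Y)\|_2$.

\smallskip
\noindent\textbf{Before radius removal.}
Theorem~\ref{thm:main} implies the bound $\E[\Var(Y\mid R)]$ of~\cite[Section~5.1]{decoy}, by the law of total variance.
The improvement can be strict.
For $k=T=2$, take $\dec(w)=\bigl(1-e^{-\|w\|_2^2/2},\ \arg(w)/2\pi\bigr)$ with $\arg(w)\in[0,2\pi)$, and let $\enc$ be its inverse outside null sets.
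Then $P$ is uniform on the unit square, and the bound rises from $1/12$ to $1/6$.

\smallskip
\noindent\textbf{Which encoders are allowed.}
Definition~\ref{def:indist} admits every ideal encoder, and we use this freedom: $\enc_s$ is in general discontinuous and is not a rotation of $\enc$.
The proof in~\cite{decoy} uses only encoders $Q\enc$ with $Q$ orthogonal.
It therefore also covers a narrower definition restricted to those encoders, which our proof does not address.
Under that restriction, radius removal can matter.
If radii are released, then $\|Z_i\|_2=\|\enc(\widetilde Y_i)\|_2$ for every admissible set, so the attack $\E[Y\mid R=\|Z_i\|_2]$ has error exactly $\E[\Var(Y\mid R)]$ on each of them.
Under the definition stated in~\cite{decoy}, the optimal worst-case error is $\Var(Y)$ with or without radius removal.

\smallskip
\noindent\textbf{The true targets.}
Like the original theorem, Theorem~\ref{thm:main} concerns the worst indistinguishable set.
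A provider that knows how targets depend on shared inputs may do better on the true targets, since Definition~\ref{def:indist} does not require this dependence to be preserved.

\section{Conclusion}

The \Decoy{} reconstruction bound follows from one commutative operation on Gaussian quantiles.
A fixed key gives an indistinguishable target set, and a random key makes each alternative target a fresh draw from the target distribution.
This argument uses no spherical geometry, and it shows that the optimal worst-case error equals the target variance both before and after radius removal.

\end{document}
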